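# Tight Bounds on Function Evaluations for Convex Separable Integer Optimization with Bounded Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of its summands are needed to minimize a separable convex function over the integer points of a polytope in $n$ variables, contained in a box of width $B$. The algorithm of Hochbaum and Shanthikumar ends by tabulating each summand at about $4n\Delta$ integers, where $\Delta$ is the largest subdeterminant. Their argument allows $\Delta$ to be replaced by the largest entry $\kappa$ of a circuit. We show that the resulting order of $n^2\kappa$ evaluations cannot be avoided.

For $2\le\kappa\le 2^{n/32}$ and $B\ge n\kappa$, the worst-case number of evaluations, deterministic or randomized, is $\Theta(n^2\kappa+n\log B)$. In terms of the largest entry $g$ of a Graver element it is $\Theta(ng+n\log B)$, for $g\le\min\{B,2^{n/32}\}$. In terms of $\Delta$ it is $\Omega(n\Delta)$, for $\Delta\le\min\{B,2^{\sqrt n}\}$. Thus linear dependence on $\Delta$ is necessary, although for this parameter a gap of a factor $n$ remains. Even one equation in $O(\log^2\Delta)$ bounded variables can require $\Delta^{1/2-o(1)}$ evaluations. The lower bounds are unconditional. The upper bound counts evaluations only, and its algorithm does not run in polynomial time.

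Categories and Subject Descriptors: F.2.2 **[Analysis of Algorithms and Problem Complexity]**: Nonnumerical Algorithms and Problems; G.1.6 **[Numerical Analysis]**: Optimization—*integer programming*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Circuits, Graver bases, oracle complexity, proximity

## 1. *Introduction*

Our subject is the problem

$$\text{(IP)}\qquad \text{Min}\Big\{F(\mathbf x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ A\mathbf x\ge\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf x\text{ integer}\Big\}.$$

The constraints are integral and explicitly given. The width $\|\mathbf u-\mathbf l\|_\infty$ of the box is at most a positive integer $B$. The convex functions $f_i:\mathbb R\to\mathbb R$ are available only through an evaluation oracle.

Hochbaum and Shanthikumar [11] solve (IP) by shrinking a box around an optimum until its sides have length $4n\Delta$. They then evaluate every $f_i$ at every integer in the remaining window, and solve one integer linear program. Their proximity argument uses the subdeterminant bound $\Delta$ only to bound the generators of certain cones. These generators are the circuits of $A$, so their largest entry $\kappa\le\Delta$ serves equally well. The last step then takes $O(n^2\kappa)$ evaluations, and so does each halving of the box.

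Reading a convex function at every point of an interval looks wasteful, since convexity usually permits bisection. We show that in the worst case it is necessary, up to a constant factor. For the parameter ranges given in Section 1.3, we prove:

(1) A lower bound of $\Omega(n^2\kappa)$ evaluations. It holds already for $\kappa=2$, on totally unimodular systems in which some variables are required to be even.

(2) Lower bounds in terms of subdeterminants:

  (a) $\Omega(n\Delta)$ for general systems;

  (b) $\Delta^{1/2-o(1)}$ for a single equation in polylogarithmically many variables.

(3) An upper bound of $O(n^2\kappa+n\log B)$ evaluations, with unrestricted computation. Together with (1) and the bisection bound, it determines the evaluation complexity up to a constant factor.

The concluding section of [11] asks for running times polynomial in $\log\Delta$. By (2a), no reduction of (IP) to integer linear programming that works for all matrices can achieve even $\Delta^{1-\epsilon}$ times a polynomial in the size of the constraints. This is so even if the linear problems are solved free of charge.

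**1.1 Literature Review.** The proximity theorem of [11] extends that of Cook et al. [7] to separable convex objectives. Hemmecke, Köppe and Weismantel [9] developed the method in terms of Graver bases. For continuous variables, Chubanov [5] gave a polynomial algorithm with no restriction on $\Delta$. Dong et al. [8] approximate the optimal value of decomposable Lipschitz problems in continuous variables with a nearly linear number of subgradient queries.

The earlier oracle lower bounds for (IP) that we know are logarithmic in the range of the variables. Hochbaum [10] proved such bounds for the allocation problem, in comparison and algebraic tree models. Hunkenschröder et al. [12] use the information-theoretic bound $n\log B$, and match or nearly match it for matrices with small entries and small treedepth. These bounds do not grow with $\Delta$ or $\kappa$.

Exponential bounds are known for nonseparable convex integer optimization; see Basu [2]. They arise already on the 0–1 cube, where $2n$ values determine a separable function. Brand et al. [4] prove computational hardness for separable convex mixed-integer programs, which is a different question from the number of evaluations.

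Several of our ingredients are known. We use the incremental formulation of piecewise linear functions [15], the expansion of the square in sawtooth functions [18], and the linearization of products in selection problems [16]. The expressive power of network systems with partial integrality conditions was shown by Conforti et al. [6]. Lemma 4.1 is a version for distributions of a balancing lemma of Ligthart [14, Lemma 11]. The accounts in Algorithm 4.3 follow the pricing idea of Bar-Yehuda and Even [1].

**1.2 The Oracle Model.** An algorithm knows the constraints, which are assumed to have an integer solution. In one *evaluation* it chooses $i$ and a real number $\xi$, and receives $f_i(\xi)$ exactly. All other computation is free.

A deterministic algorithm must return an optimal solution for every separable convex $F$. A randomized algorithm must do so with probability at least $2/3$ for every such $F$. We count evaluations in the worst case. To prove a randomized lower bound, it suffices to exhibit a random objective on which every deterministic algorithm with few evaluations succeeds with probability less than $2/3$ [17].

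**1.3 Overview of Results.** For the lower bounds we build an integer system with a distinguished variable $t$, whose least cost for given $t$ is $-t^2$. This concave function cancels the curvature of the other summands. Many values of $t$ are then tied for the optimum, and an improvement can be hidden at any one of them without destroying convexity. The main difficulty is to give $t$ a range of order $n\kappa$ while keeping all circuit entries at most $\kappa$. We do this by expressing the logical conditions of the system through parity.

For the upper bound we show that, whatever has been learned so far, there is a distribution of possible next evaluations that is concentrated near every candidate optimum.

The parameters $\kappa(A)$, $g(A)$ and $\Delta(A)$ are defined in Section 2. All implied constants are absolute.

THEOREM 1.1. *Let $n\ge32$, $B\ge1$ and $K\ge1$ be integers. Consider any one of the following cases.*

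| Case | Restriction on $A$ | Range of $K$ | $W$ |
|---|---|---|---|
| (i) | $\kappa(A)\le K$ | $2\le K\le 2^{n/32}$ | $nK$ |
| (ii) | $g(A)\le K$ | $K\le 2^{n/32}$ | $K$ |
| (iii) | $\Delta(A)\le K$ | $K\le 2^{\sqrt n}$ | $K$ |

*There is a system satisfying the restriction, with $n$ variables, $O(n)$ inequalities and box width at most $B$, on which every randomized algorithm needs*

$$\Omega\big(n\min\{B,W\}+n\log(B+1)\big)$$

*evaluations.*

THEOREM 1.2. *For every system, put $\gamma=\min\{B,g(A)\}$. A deterministic algorithm with unrestricted computation solves (IP) with at most*

$$n\big(20\gamma+40\lceil\log_2(B/\gamma)\rceil+4\big)$$

*evaluations.*

Since $g\le n\kappa\le n\Delta$, cases (i) and (ii) of Theorem 1.1 are tight, and case (iii) is tight within a factor $O(n)$.

THEOREM 1.3. *For every sufficiently large $\Delta$ there is a single equation in $O(\log^2\Delta)$ variables, with coefficients of absolute value at most $\Delta$ and box width at most $\Delta$, on which every randomized algorithm needs $\Delta^{1/2-o(1)}$ evaluations.*

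*Remark* 1.4. Totally unimodular matrices have $g=1$, so for $B=n$ they need only $O(n\log n)$ evaluations. Our matrices for case (i) with $K=2$ are obtained from totally unimodular ones by doubling some columns. This raises the requirement to $\Omega(n^2)$.

Section 2 fixes the notation. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, respectively.

## 2. *Problem Statement*

Let $X$ be the feasible set of (IP). An equation is written as two inequalities. Let $\bar A$ be $A$ with the rows of the identity matrix appended.

We write $\Delta(A)$ for the largest absolute determinant of $n$ rows of $\bar A$. It is the larger of $1$ and the largest absolute subdeterminant of $A$.

A *circuit* is an integer vector with coprime entries that spans the null space of some set of rows of $\bar A$. We write $\kappa(A)$ for the largest $l_\infty$-norm of a circuit.

Write $\mathbf h\sqsubseteq\mathbf d$ if every entry of $\bar A\mathbf h$ lies between zero and the corresponding entry of $\bar A\mathbf d$. A nonzero integer vector $\mathbf h$ is a *Graver element* if the only integer vectors $\mathbf h'\sqsubseteq\mathbf h$ are $\mathbf 0$ and $\mathbf h$. We write $g(A)$ for the largest $l_\infty$-norm of a Graver element.

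The following facts are standard (cf. [7, 9]).

LEMMA 2.1.

(i) *Every integer vector $\mathbf d$ is a sum of Graver elements $\mathbf h\sqsubseteq\mathbf d$.*

(ii) *If $\mathbf x,\mathbf x'\in X$ and $\mathbf h\sqsubseteq\mathbf x'-\mathbf x$ is integral, then $\mathbf x+\mathbf h$ and $\mathbf x'-\mathbf h$ belong to $X$.*

(iii) *We have $\kappa(A)\le\Delta(A)$ and $g(A)\le n\kappa(A)$. If $A$ is totally unimodular, then $g(A)=1$.*

PROOF. If $\mathbf h\sqsubseteq\mathbf d$, then $\mathbf d-\mathbf h\sqsubseteq\mathbf d$, so (i) follows by induction on $\|\mathbf d\|_1$. In (ii), the value of each row of $\bar A$ at the new points lies between its values at $\mathbf x$ and $\mathbf x'$.

Cramer's rule gives $\kappa\le\Delta$. For a Graver element $\mathbf h$, consider the cone generated by the real vectors $\mathbf y\sqsubseteq\mathbf h$. It is pointed and is defined by sign conditions on $\bar A\mathbf y$, so its extreme rays are spanned by circuits. Hence $\mathbf h$ is a nonnegative combination of at most $n$ of these circuits. If one of them, $\mathbf c$, has coefficient at least $1$, then $\mathbf c\sqsubseteq\mathbf h$, and $\mathbf h=\mathbf c$. Otherwise $\|\mathbf h\|_\infty\le n\kappa$.

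In the totally unimodular case, any of these circuits has $\|\bar A\mathbf c\|_\infty=1$. It therefore satisfies $\mathbf c\sqsubseteq\mathbf h$, and equals $\mathbf h$. □

## 3. *Lower Bounds*

**3.1 Preliminaries.** Let $N$ be a positive multiple of $4$. A *gadget of length $N$* consists of a system of box width at most $N$, a distinguished variable $t$, and a separable convex function $G$, with two properties:

(G1) At every feasible integer point, $t$ is odd, $0\le t\le N$, and $G\ge-t^2$.

(G2) Every odd $t\in[0,N]$ occurs at a feasible integer point with $G=-t^2$.

The *$r$-fold extension* of a gadget has $2r$ further integer variables, subject to

$$v_i+v_i'=t,\qquad 0\le v_i,v_i'\le N,\qquad i=1,\dots,r.$$

LEMMA 3.1. *Passing to the $r$-fold extension increases none of $\Delta$, $\kappa$ and $g$.*

PROOF. Let $A$ be the old matrix and $A'$ the new one. Up to sign, the rows of $\bar A'$ that involve the $i$th pair are the three forms

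$$v_i,\qquad v_i',\qquad t-v_i-v_i'. \tag{3.1}$$

Their sum is $t$, which is a row of $\bar A$. Any two of them have determinant $\pm1$ on the columns of the pair.

A nonsingular square matrix made of rows of $\bar A'$ contains two or three of the forms (3.1) for each $i$. If it contains three, replace one by their sum. Expanding along the columns of the pairs leaves, up to sign, a determinant of rows of $\bar A$. This proves the claim for $\Delta$.

Next consider a set of rows defining a circuit of $A'$. If it contains fewer than two of the forms (3.1) for some $i$, the circuit is supported on that pair and has entries $0,\pm1$. Otherwise two of the forms express each of $v_i,v_i'$ as $0$ or $t$, and the third, if present, imposes $t=0$. The old coordinates then form a circuit of $A$ with the same norm.

Finally, let $\mathbf h'$ be a Graver element of $A'$, with old coordinates $\mathbf h$. Suppose $\mathbf h=\mathbf 0$. One of $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$, placed in a nonzero pair, gives a vector $\sqsubseteq\mathbf h'$. So $\|\mathbf h'\|_\infty=1$.

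Suppose $\mathbf h\ne\mathbf 0$, and take a Graver element $\mathbf h^0\sqsubseteq\mathbf h$ of $A$. By symmetry, assume that the distinguished coordinates $t^0$ of $\mathbf h^0$ and $t$ of $\mathbf h$ satisfy $0\le t^0\le t$. For each $i$, the values of the forms (3.1) at $\mathbf h'$ sum to $t$. Hence $t^0$ is a sum of three nonnegative integers bounded by the positive parts of those values. Use the first two as the $i$th pair. This extends $\mathbf h^0$, without increasing its norm, to a vector $\sqsubseteq\mathbf h'$. That vector must be $\mathbf h'$. □

LEMMA 3.2. *On the $r$-fold extension of a gadget of length $N\ge32$, every randomized algorithm needs more than $rN/64$ evaluations.*

PROOF. Let $J$ be the set of odd integers in $[0,N/2]$, and put $M=|J|=N/4$. A *table* is an array of numbers $\varepsilon_i(a)\in[-1,1]$, with rows $i=1,\dots,r$ and columns $a\in J$. Put $\varepsilon_i(a)=0$ for the other integers $a$.

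Let $\phi_i$ interpolate the values $a^2+\varepsilon_i(a)$ linearly between consecutive integers. Its second difference is $2-2\varepsilon_i(a)$ at odd $a$, and $2+\varepsilon_i(a-1)+\varepsilon_i(a+1)$ at even $a$. So $\phi_i$ is convex. An evaluation of $\phi_i$ at any real point depends on at most one table entry.

Take the separable convex objective

$$F_\varepsilon=\frac r2(G-1)+\sum_{i=1}^r\big(\phi_i(v_i)+(v_i')^2\big).$$

At feasible integer points,

$$F_\varepsilon=\frac r2(G+t^2)+\sum_{i=1}^r\left(\frac{(v_i-v_i')^2-1}{2}+\varepsilon_i(v_i)\right). \tag{3.2}$$

The first term is nonnegative, and can be made zero for each odd $t\in[0,N]$. The $i$th summand equals $\varepsilon_i(v_i)$ if $v_i=(t\pm1)/2$, and is at least $3$ otherwise. One of the two numbers $(t\pm1)/2$ is even and the other belongs to $J$. Every member of $J$ arises in this way. Therefore

$$\min F_\varepsilon=\min_{a\in J}\ \sum_{i=1}^r\min\{0,\varepsilon_i(a)\}. \tag{3.3}$$

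Form a random *base table* by placing one zero in each column, in independent uniformly chosen rows, and $-1$ everywhere else. Choose $a^*\in J$ independently and uniformly, and change the zero in that column to $-1$. Call the result the *planted table*. By (3.2) and (3.3), its optimal value is $-r$, and every optimal solution has $v_1=\dots=v_r=a^*$.

Consider a deterministic algorithm that makes at most $q$ evaluations. Run it on the base table, and let $S$ be the set of columns whose zero it reads. At most $4q/r$ columns have more than $r/4$ entries read.

For a fixed column, the probability that its zero is among the first $\lfloor r/4\rfloor$ entries read there is at most $1/4$. Indeed, once the other columns are fixed, the algorithm reads this column in a fixed order until it meets the zero. Thus $\mathrm E|S|\le M/4+4q/r$.

If $a^*\notin S$, the run on the planted table coincides with the run on the base table. The output of the latter is independent of $a^*$. The probability of success on the planted table is therefore at most

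$$\frac{\mathrm E|S|+1}{M}\le\frac14+\frac{4q}{rM}+\frac1M .$$

For $q\le rM/16$ and $M\ge8$ this is at most $5/8<2/3$. □

*Remark* 3.3. For deterministic algorithms the bound survives a much stronger oracle. Let a query return any linear functional of $F$, such as the whole sum $F(\mathbf x)$, a difference $F(\mathbf x)-F(\mathbf x')$, or a one-sided derivative. At least $rM-1$ queries are still needed.

Indeed, suppose that the algorithm makes at most $rM-2$ queries on $F_0$ and returns $\mathbf z$. Keeping these answers and the value at $\mathbf z$ unchanged imposes at most $rM-1$ homogeneous linear equations on $\varepsilon$. A suitable multiple of a nonzero solution is a table with a negative entry. For that table the algorithm again returns $\mathbf z$, of nonnegative value, whereas (3.3) is negative.

**3.2 Two Gadgets.** The first gadget has length $kL$, although its circuit entries are at most $2L$.

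LEMMA 3.4. *Let $k\ge1$ and $\ell\ge0$ be integers, let $L=2^\ell$, and suppose that $4$ divides $N=kL$. There is a gadget of length $N$ with at most $6k+2\ell$ variables, $O(k+\ell)$ inequalities, and $\kappa\le2L$.*

PROOF. Take variables $p_1,\dots,p_k$, and write $p_0=0$ and $t=p_k$. The constraints are

$$0\le p_i-p_{i-1}\le L\qquad(1\le i\le k), \tag{3.4}$$

$$p_i-w_i=Ls_i,\qquad w_i'-p_i=Ls_i',\qquad w_i'-w_i=2Lc_i\qquad(1\le i<k), \tag{3.5}$$

$$w_i\ge p_{i-1},\qquad w_i'\ge p_{i+1}\qquad(1\le i<k), \tag{3.6}$$

$$t=2y_0+1,\qquad t-e_j=2^jy_j\qquad(1\le j\le\ell). \tag{3.7}$$

The variables $s_i,s_i',c_i$ lie in $[0,1]$, the $e_j$ lie in $[-N/2,N/2]$, and all others lie in $[0,N]$. There are $6k+2\ell-4$ variables. The cost is the separable convex function

$$G=-L\sum_{i=1}^k(2i-1)(p_i-p_{i-1})+\sum_{j=1}^{\ell}2^{j-1}|e_j|. \tag{3.8}$$

Equations (3.5) give $s_i+s_i'=2c_i$, so $s_i=s_i'$ at integer points. Then (3.6) reads

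$$p_{i+1}-p_i\le Ls_i\le p_i-p_{i-1}.$$

An increment can thus be positive only if the preceding increment equals $L$. It follows that $p_i=\min\{t,iL\}$. Conversely, for any integer $t\in[0,N]$ these values extend to a solution of (3.4)–(3.6) within the box: let $s_i=s_i'=c_i$ be $1$ if $t\ge iL$, and $0$ otherwise.

Let $Q_s$ be the piecewise linear interpolant of $\xi^2$ on the grid $s\mathbb Z$. The slope of $Q_L$ on $[(i-1)L,iL]$ is $(2i-1)L$, so the first term of (3.8) is $-Q_L(t)$. Moreover,

$$Q_{2s}(\xi)-Q_s(\xi)=s\cdot\operatorname{dist}(\xi,2s\mathbb Z).$$

Indeed, both sides are linear between consecutive multiples of $s$, vanish at even multiples, and equal $s^2$ at odd multiples. Summing over $s=1,2,4,\dots,L/2$ gives, for integer $t$,

$$Q_L(t)-t^2=\sum_{j=1}^{\ell}2^{j-1}\operatorname{dist}(t,2^j\mathbb Z).$$

By (3.7), $|e_j|\ge\operatorname{dist}(t,2^j\mathbb Z)$. Equality is attained within the box by taking for $2^jy_j$ a multiple of $2^j$ nearest to $t$. This proves (G1) and (G2).

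It remains to bound the circuits. On the columns of $p,w,w',e$, each row has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. This part of the matrix is totally unimodular. Every other variable occurs in exactly one equation, with a coefficient dividing $2L$. Appending signed unit columns and negated copies of rows preserves total unimodularity. Hence $A=TD$, where $T$ is totally unimodular and $D$ is diagonal with positive entries dividing $2L$.

If $\mathbf h$ is a circuit of $A$, then $D\mathbf h$ is proportional to a circuit $\mathbf h'$ of $T$, whose entries are $0,\pm1$. The vector $2LD^{-1}\mathbf h'$ is integral, so it is a nonzero integer multiple of $\mathbf h$. Therefore $\|\mathbf h\|_\infty\le2L$. □

The third equation in (3.5) is the essential one. Imposing $s_i=s_i'$ directly would have the same effect on integer points, but it would create a circuit with all increments equal and $|t|\ge kL$.

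The subdeterminants of this gadget are large. A different construction keeps them small.

LEMMA 3.5. *If $N\ge4$ is a power of two, there is a gadget of length $N$ with at most $\frac12\log_2^2N$ variables, $O(\log^2N)$ inequalities, and $\Delta<N$.*

PROOF. Write $N=2^{k+1}$. Take $t\in[0,N]$ and 0–1 variables $x_j$ and $x_{ij}$, for $1\le j\le k$ and $1\le i<j$. Their number is $1+k(k+1)/2\le(k+1)^2/2$. Impose

$$t=1+\sum_j2^jx_j,\qquad x_{ij}\le x_i,\qquad x_{ij}\le x_j,$$

and put

$$G=-1-\sum_j(2^{j+1}+4^j)x_j-\sum_{i<j}2^{i+j+1}x_{ij}.$$

Since $x_{ij}\le x_ix_j$, we have $G\ge-t^2$, with equality when $x_{ij}=x_ix_j$ throughout. Every odd $t\in[0,N]$ occurs.

The rows other than the equation form a totally unimodular matrix. A nonsingular submatrix uses at most one of the two rows of the equation. Expansion along that row bounds its determinant by $1+\sum_j2^j=N-1$. □

**3.3 The Main Bound.** The term $n\log B$ is known (see, e.g., [12]). We include a proof because our oracle returns real numbers rather than comparisons.

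LEMMA 3.6. *Let $d\ge1$ and $n\ge2$. On the box $[0,2^d-1]^n$, with no other constraints, every randomized algorithm needs more than $nd/20$ evaluations.*

PROOF. For a $d$-bit integer $z$, let $I_j$ be the interval spanned by the $d$-bit integers that share its first $j$ bits. Let $f_z$ interpolate linearly the values at the integers of the convex function

$$\max_{0\le j\le d}2^{-dj}\operatorname{dist}(\xi,I_j).$$

Its unique minimizer is $z$. For an integer $\xi\ne z$, the maximum is attained at the first $j$ with $\xi\notin I_j$, because later distances are at most $2^d$ times as large. Outside $I_0$ the value is therefore independent of $z$. Inside $I_0$ it is determined by $\xi$ and the length of the common prefix of $\xi$ and $z$. One evaluation can thus be simulated by two queries for this length.

Choose $\mathbf z$ uniformly among the integer points of the box, and let $F(\mathbf x)=\sum_if_{z_i}(x_i)$. Consider a deterministic algorithm making $q$ prefix queries. After each query, record the increase in the largest answer received so far in that coordinate, starting from zero.

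These records determine the run. A positive increase determines the answer. If the increase is zero, the answer can be computed from the prefix already known. The records are $q$ nonnegative integers with sum at most $nd$, so there are at most $\binom{q+nd}{q}$ possible outputs. For $q\le nd/10$ this is at most $(11e)^{nd/10}<2^{nd/2}$. The probability of success is then below $2^{-nd/2}\le1/2$. □

PROOF OF THEOREM 1.1. It suffices to obtain each of the two terms on some admissible system, and to use the system giving the larger one. A box has $\kappa=g=\Delta=1$, so Lemma 3.6 with $d=\lfloor\log_2(B+1)\rfloor$ gives the second term. It also gives the first if $\min\{B,W\}<2^{11}$.

Otherwise, let $N$ be the largest power of two not exceeding $\min\{B,W\}/64$. Then $N\ge32$. We claim that some gadget of length $N$, with at most $n/2$ variables, satisfies the restriction on $A$. In case (iii) this is Lemma 3.5, since $N\le K\le2^{\sqrt n}$.

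In cases (i) and (ii), let $k_0$ be the power of two with $n/32<k_0\le n/16$. Apply Lemma 3.4 with $k=\min\{k_0,N\}$ and $L=N/k$. In case (i), either $L=1$ or

$$L=N/k_0\le\frac{nK/64}{n/32}=K/2,$$

so $\kappa\le2L\le K$. In case (ii), $L\le N\le K$.

In both cases, either $\ell=0$ or $\ell\le\log_2K\le n/32<k_0=k$. The gadget therefore has at most $8k\le n/2$ variables. In case (ii), Lemma 2.1(iii), applied to the gadget alone, gives $g\le8k\cdot2L=16N\le K$. This proves the claim.

Now take the $r$-fold extension with $r=\lfloor n/4\rfloor$. Add variables fixed at zero, with zero columns, to reach $n$ variables. By Lemma 3.1 the restriction on $A$ still holds. By Lemma 3.2, more than $rN/64=\Omega(n\min\{B,W\})$ evaluations are needed. □

## 4. *An Algorithm and Its Complexity*

Translate the box so that $X\subseteq\{0,\dots,B\}^n$, and recall that $\gamma=\min\{B,g(A)\}$. We first show that any distribution on $X$ can be concentrated in a box of width $\gamma$ (cf. [14, Lemma 11]).

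LEMMA 4.1. *For every random point $\mathbf z$ of $X$ there is a random point $\mathbf w$ of $X$ such that, for every $i$,*

(i) *$\mathrm E\varphi(w_i)\le\mathrm E\varphi(z_i)$ for all convex $\varphi:\mathbb R\to\mathbb R$, and in particular $\mathrm Ew_i=\mathrm Ez_i$;*

(ii) *all values of $w_i$ lie in a fixed interval of length $\gamma$.*

PROOF. The distributions on $X$ that satisfy (i) form a nonempty compact set. Choose one that minimizes $\mathrm E\sum_iw_i^2$.

Suppose that $\mathbf x,\mathbf x'$ in its support have $x_i'-x_i>\gamma$. Then $\gamma<B$, so $\gamma=g(A)$. By Lemma 2.1(i), some Graver element $\mathbf h\sqsubseteq\mathbf x'-\mathbf x$ has $0<h_i<x_i'-x_i$. Move equal small masses from $\mathbf x$ and $\mathbf x'$ to the feasible points $\mathbf x+\mathbf h$ and $\mathbf x'-\mathbf h$.

In each coordinate the two new values lie between the old ones and have the same sum, so (i) is preserved. In coordinate $i$ they lie strictly between. Hence $\mathrm E\sum_iw_i^2$ decreases, a contradiction. □

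Put $\lambda=\lceil\log_2(B/\gamma)\rceil$ and $D=\gamma2^\lambda$. A *cell* is a pair $C=(i,[p,q])$, where $[p,q]$ arises from $[0,D]$ by at most $\lambda$ bisections. Its length is at least $\gamma$. The relative distance of a point from a cell is

$$\rho(\mathbf z,C)=\frac{\operatorname{dist}(z_i,[p,q])}{q-p}.$$

For each $i$ the algorithm keeps a subdivision of $[0,D]$ into cells, each marked *open* or *closed*. It knows $f_i(p)$ and $f_i(p+1)$ for every endpoint $p$ of the subdivision. It also knows $f_i$ at every integer of a closed cell.

A separable convex objective is *consistent* if it agrees with all evaluations so far. Let $\mathbf z(F)$ be the lexicographically least minimizer of $F$ on $X$, and put

$$Z=\{\mathbf z(F):F\text{ consistent}\}.$$

Membership in $Z$ is decided by a finite system of weak and strict linear inequalities in the values $f_i(0),\dots,f_i(D+1)$.

LEMMA 4.2. *If $|Z|>1$, there is a probability distribution $\pi$ on the open cells such that*

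$$\sum_C\pi_C\,\rho(\mathbf z,C)\le2\qquad\text{for every }\mathbf z\in Z.$$

PROOF. We show that for every random point $\mathbf z$ with support $Z$, some open cell has $\mathrm E\rho(\mathbf z,C)\le2$. In particular, open cells exist. By continuity the statement extends to all distributions on $Z$, and the minimax theorem then gives $\pi$.

Suppose instead that

$$\mathrm E\rho(\mathbf z,C)>2\qquad\text{for every open cell }C. \tag{4.1}$$

For each point of $Z$, fix a consistent objective that produces it. This defines a random objective $F=\sum_if_i$ with $\mathbf z=\mathbf z(F)$. Take $\mathbf w$ as in Lemma 4.1, independent of $\mathbf z$. We claim that

$$\mathrm Ef_i(w_i)\le\mathrm Ef_i(z_i)\qquad\text{for every }i. \tag{4.2}$$

This does not follow directly from Lemma 4.1(i), since $f_i$ and $z_i$ are dependent.

Fix $i$, and let $\sigma(k)=f_i(k+1)-f_i(k)$. These slopes are nondecreasing in $k$. At the endpoints of the subdivision they are known, and hence not random. For $\sigma(0)\le y<\sigma(D)$, let $a(y)$ be the least integer $k\ge0$ with $\sigma(k)>y$. Summing the slopes gives, for integers $0\le\xi\le D$,

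$$f_i(\xi)=f_i(0)+\sigma(0)\xi+\int_{\sigma(0)}^{\sigma(D)}\max\{0,\xi-a(y)\}\,dy .$$

We have $\mathrm Ew_i=\mathrm Ez_i$ and $\max\{0,s\}=(s+|s|)/2$. So it suffices to prove, for each $y$ and with $a=a(y)$, that

$$\mathrm E|w_i-a|\le\mathrm E|z_i-a|. \tag{4.3}$$

Let $[p,q]$ be the cell of the subdivision with $\sigma(p)\le y<\sigma(q)$. This cell is not random, and it contains $a$. Let $I$ be the interval of Lemma 4.1(ii). There are three cases.

*The cell is closed.* Then $a$ is not random, and (4.3) follows from Lemma 4.1(i).

*The cell is open and disjoint from $I$.* Then $w_i-a$ has constant sign, so

$$\mathrm E|w_i-a|=|\mathrm E(w_i-a)|=|\mathrm E(z_i-a)|\le\mathrm E|z_i-a|.$$

*The cell is open and meets $I$.* Then, by (4.1),

$$|w_i-a|\le\gamma+(q-p)\le2(q-p)<\mathrm E\operatorname{dist}(z_i,[p,q])\le\mathrm E|z_i-a|.$$

This proves (4.2). Summing over $i$ gives $\mathrm E[F(\mathbf w)-F(\mathbf z)]\le0$. But $\mathbf z$ minimizes $F$, so with probability one $\mathbf w$ minimizes $F$ as well. It is then lexicographically at least $\mathbf z$.

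Since $\mathrm E\mathbf w=\mathrm E\mathbf z$, comparing the coordinates in order shows that $\mathbf w=\mathbf z$ with probability one. The two are independent, so $\mathbf z$ is constant. This contradicts $|Z|>1$. □

The *price* of a cell is $2$ if its length exceeds $\gamma$, and $\gamma$ otherwise. Every cell has an account, initially empty.

**Algorithm 4.3**

1. For each $i$, evaluate $f_i$ at $0,1,D,D+1$, and mark $(i,[0,D])$ open.
2. If $|Z|=1$, return its element. Otherwise compute $\pi$ as in Lemma 4.2.
3. Add $\theta\pi_C$ to the account of each open cell $C$. Here $\theta\ge0$ is the least number for which the account of some open cell then equals its price. Select one such cell $(i,[p,q])$.
4. If $q-p>\gamma$, evaluate $f_i$ at $(p+q)/2$ and $(p+q)/2+1$, and replace the cell by its two halves, both open. Otherwise evaluate $f_i$ at the remaining integers of $[p,q]$, and close the cell. Go to Step 2.

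PROOF OF THEOREM 1.2. Each cell is selected at most once, so the algorithm stops. If $F$ is the true objective, then $\mathbf z^*=\mathbf z(F)$ belongs to $Z$ throughout. The output is therefore $\mathbf z^*$.

No account ever exceeds the price of its cell. The evaluations in Step 4 number at most the price of the selected cell, whose account is full. So their total is at most the total amount deposited.

Call a cell *near* if $\rho(\mathbf z^*,C)\le4$. By Lemma 4.2 and Markov's inequality, at least half of each deposit goes to near cells. For each coordinate and each of the $\lambda+1$ possible lengths there are at most $10$ near cells. Their prices sum to at most $10n(\gamma+2\lambda)$, so the total deposit is at most $20n(\gamma+2\lambda)$. Step 1 adds at most $4n$ evaluations. □

## 5. *Integer Programming with a Single Equation*

For the allocation constraint $\sum_ix_i=b$, the number of evaluations needed grows only logarithmically with $b$ [10]. We now show that one equation with general coefficients can already produce the cost $-t^2$. It does so by computing the square modulo small primes.

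PROOF OF THEOREM 1.3. Let $p_1,\dots,p_s$ be the first $s$ primes. Let $P$ be their product and $\nu$ their sum, and put $N=\lfloor\sqrt{P/2}\rfloor$. By Chebyshev's estimates, $\log P=\Theta(s\log s)$ and $\nu=O(s^2\log s)$.

For $0\le a<p_i$, let $\alpha_{ia},\beta_{ia}\in[0,P)$ be the multiples of $P/p_i$ that are congruent modulo $p_i$ to $a$ and $a^2$, respectively. Take integer variables $x_{ia}\in[0,1]$, $t\in[0,N]$, $y,y'\in[0,s]$ and $\eta\in[0,3s]$. Define

$$\begin{aligned}
E_1&=\sum_{i,a}2^ix_{ia}-\sum_i2^i,\\
E_2&=\sum_{i,a}\lceil4s\beta_{ia}/P\rceil\,x_{ia}-4sy'-\eta,\\
E_3&=\sum_{i,a}\alpha_{ia}x_{ia}-Py-t.
\end{aligned}$$

On the box, $|E_1|$ and $|E_2|$ are less than $R=2^{s+2}\nu$. Reduction modulo $R$, applied twice, shows that at integer points the single equation

$$E_1+RE_2+R^2E_3=0 \tag{5.1}$$

is equivalent to $E_1=E_2=E_3=0$. Its coefficients have absolute value at most $2R^2P=P^{1+o(1)}$. Put

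$$G=(\nu P+1)\Big(\sum_{i,a}x_{ia}-s\Big)+Py'-\sum_{i,a}\beta_{ia}x_{ia}.$$

The binary expansion of an integer is its unique shortest representation as a sum of powers of two. So $E_1=0$ implies $\sum x_{ia}\ge s$, with equality exactly when one residue $a$ is selected for each $i$. Call the feasible points with equality *regular*. At all other feasible points $G\ge1$.

At a regular point, $E_3=0$ shows that the selected residues are those of $t$. Since $t^2\le P/2$, it follows that

$$\sum_{i,a}\beta_{ia}x_{ia}=t^2+Pk$$

for an integer $0\le k<s$. The sum in $E_2$ then lies in $[4sk,4sk+3s]$. Thus $E_2=0$ forces $y'=k$, and $G=-t^2$. Conversely, every integer $t\in[0,N]$ occurs at a regular point: select its residues, put $y'=k$, and solve for $y$ and $\eta$, which lie in their ranges.

Choose $t^*$ uniformly in $\{0,\dots,N\}$. Let $\phi$ interpolate linearly the squares of the integers, with the value at $t^*$ lowered by $1$. It is convex. The objective $G+\phi(t)$ has optimal value $-1$, attained only at $t=t^*$.

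An evaluation tests at most two candidates for $t^*$. A deterministic algorithm with $q$ evaluations therefore succeeds with probability at most $(2q+1)/(N+1)$, so $\Omega(N)$ evaluations are needed.

Given $\Delta$, take the largest $s$ with $2R^2P\le\Delta$. Then $P=\Delta^{1-o(1)}$ and $N=\Delta^{1/2-o(1)}$. The number of variables is $\nu+4=O(\log^2\Delta)$. □

## 6. *Concluding Remarks and Open Problems*

Some upper limit on $K$ in Theorem 1.1 is necessary. The centerpoint method of Basu and Oertel [3] solves convex integer problems with $2^{O(n)}\log(B+1)$ first-order queries, whatever the matrix. A subgradient of the linearized objective at an integer point costs $2n$ evaluations. So the exponential range in cases (i) and (ii) has the right form. We do not know whether the range $2^{\sqrt n}$ in case (iii) can be extended to $2^{\Omega(n)}$.

In terms of subdeterminants, our bounds leave the gap between $n\Delta$ and $n^2\Delta$. By Theorem 1.2, a bound $g=O(\Delta)$ would close it at the lower end. Such a bound is known for standard-form programs with two equations [13]. For a single equation in polylogarithmically many variables and a box of width at most $\Delta$, the exponent of $\Delta$ lies between $1/2$ and $1$. Its value is open.

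Finally, Algorithm 4.3 examines all candidate optima and does not run in polynomial time. The method of [11] uses more evaluations, but it needs only linear programs and one integer linear program. It would be useful to know whether the bound of Theorem 1.2 can be attained in time polynomial in $g$ and the input size, given a subroutine for integer linear programming.
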